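# OPTIMAL RECOVERY ERRORS FOR RELAXED ALASSO WITH AN ARBITRARY PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed analysis LASSO (RALASSO) ties the $p$ frame coefficients of the unknown to an auxiliary vector by a quadratic term of weight $\rho$. The error bounds of Tan et al. (2014) and of Xu and Li (2020) have order $\lambda s/\sqrt k+\Delta$, where $s=\max\{k,p/\rho\}$ and $\Delta$ measures the distance from $k$-sparsity. We study how far this can be improved when the $\ell_1$ norm is replaced by an arbitrary nonnegative penalty. For bounded noise, no penalty improves the order, even one designed for the matrix. For Gaussian noise of level $\sigma$, we let the penalty be chosen before the matrix. If $\rho\ge1$, the best worst-case error of a convex penalty has order $\sigma s\sqrt{\log(ep/s)/k}+\Delta$. Nonconvex penalties can do polynomially better: for sparse signals and $\rho$ at least a fixed positive power of $p/k$, the optimal order is $\sigma\sqrt{s\log(ep/k)}$. For $\rho\ge(p/k)^{2/3}$, this gain is lost once the bound must extend to non-sparse signals with an additive term $O(\Delta)$. The upper bounds hold for all tight frames under the $D$-RIP with $\delta_{2k}<1/\sqrt{10}$. The lower bounds are proved for the identity frame, $k\ge2$ and $p/k$ large, with an arbitrarily small fixed isometry constant.

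## 1. Introduction

Compressed sensing seeks to recover a signal $x\in\mathbb R^n$ from measurements
$$b=Ax+w,$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $w$ is noise. In the analysis model, the prior information is that $D^*x$ is nearly sparse for a known frame $D$.

**Definition 1.1.** A matrix $D\in\mathbb R^{n\times p}$ is a *tight frame* if $DD^*=I$.

**Definition 1.2** ($D$-RIP [9]). The constant $\delta_k$ of $A$ is the least $\delta$ such that $\big|\|ADz\|_2^2-\|Dz\|_2^2\big|\le\delta\|Dz\|_2^2$ for all $k$-sparse $z\in\mathbb R^p$.

The analysis LASSO (ALASSO) minimizes $\frac12\|Au-b\|_2^2+\lambda\|D^*u\|_1$. To avoid computing the proximal map of the second term, Tan, Eldar, Beck and Nehorai [16] introduced RALASSO, which is the case $f=\lambda\|\cdot\|_1$ of
$$\min_{u\in\mathbb R^n,\ z\in\mathbb R^p}\ \frac12\|Au-b\|_2^2+f(z)+\frac\rho2\|z-D^*u\|_2^2.\tag{1}$$
With a general, possibly nonconvex $f$, this is the SR3 model of Zheng et al. [20].

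Let $\tau_k(z)$ be the $\ell_1$ norm of $z$ after its $k$ largest entries in magnitude are removed. When $\|D^*A^*w\|_\infty\le\lambda/2$, solutions of RALASSO satisfy
$$\|\hat x-x\|_2\le c_1\lambda\sqrt k+c_2\frac{\tau_k(D^*x)}{\sqrt k}+c_3\frac{\lambda p}{\rho\sqrt k}.\tag{2}$$
This was proved in [16] for $\delta_{2k}<0.1907$, with $c_1$ depending on $\|D^*D\|_{1,1}$. Xu and Li [17] extended it to $\delta_{2k}<0.3162$, removed that dependence under a null space property, and treated Gaussian noise with $\lambda$ of order $\sigma\sqrt{\log p}$. Related guarantees appear in [12, 14]. Sharp isometry thresholds for the unrelaxed LASSO with sufficiently large $\lambda$ are given in [18].

The last term of (2) appears in all four theorems of [17]. It is linear in $p$, and it dominates the first term unless $\rho$ is of order $p/k$ or more. An example showing that (2) is tight for RALASSO would leave open whether the $\ell_1$ norm is to blame. We therefore ask for the best error of (1) over *all* penalties $f$.

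Put $s=\max\{k,p/\rho\}$. For $k$-sparse signals, $k\ge2$, $p/k$ large and a fixed bound $\delta_{2k}\le\delta<1/\sqrt{10}$, we obtain the following orders. They are worst-case over frames and matrices, and in the Gaussian rows $f$ is chosen before the matrix.

| Noise | Penalties | Range | Optimal error | Attained by |
|---|---|---|---|---|
| bounded | all | $\rho>0$ | $\lambda s/\sqrt k$ | $\ell_1$ |
| Gaussian | convex | $\rho\ge1$ | $\sigma s\sqrt{\log(ep/s)/k}$ | $\ell_1$ |
| Gaussian | all | $\rho\ge(p/k)^{a}$, $a>0$ fixed | $\sigma\sqrt{s\log(ep/k)}$ | trimmed $\ell_1$ |

We also treat non-sparse signals. In particular, for $\rho\ge(p/k)^{2/3}$, a penalty whose Gaussian bound keeps the middle term of (2) cannot improve on the order in the second row.

Earlier lower bounds for classes of penalties concern different settings. Zhang, Wainwright and Jordan [19] treat coordinate-separable penalties on ill-conditioned designs, and in the nonconvex case they exhibit bad local minima. Celentano and Montanari [10] and Tan, Yang and Rush [15] obtain asymptotic limits for convex penalties under random designs. Bellec [4] bounds the prediction error of seminorm penalties through their bias at large signals, and our convex argument also uses large signals. Our bounds need no separability or symmetry, and they apply to global minimizers.

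## 2. Notations and organization

For an index set $T$, the vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. Throughout, $\delta\in(0,1/\sqrt{10})$ is fixed and $2\le k\le p$. The positive constants $c,C,C_0$ depend only on $\delta$ unless stated otherwise, and $c,C$ may change from line to line. For $\rho,\sigma>0$ and $\Delta\ge0$, set
$$s=\max\{k,p/\rho\},\qquad\lambda_0=\sigma\sqrt{\log(ep/k)},\qquad\mathcal X_\Delta=\{x:\tau_k(D^*x)\le\sqrt k\,\Delta\}.$$

A *penalty* is a lower semicontinuous function $f:\mathbb R^p\to[0,\infty]$ that is finite somewhere. It may depend on all the parameters above. A *solution* $\hat x$ is the $u$-component of a global minimizer of (1). We write $\operatorname{err}_f(A,x,w)$ for the supremum of $\|\hat x-x\|_2$ over all solutions with $b=Ax+w$, and set it to $\infty$ if there is none.

Section 3 states the results. Section 4 lists the lemmas, proves the theorems, and then proves the lemmas.

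## 3. Main results

We begin with the noise condition of [16, 17]. Here the penalty may be chosen with full knowledge of the matrix.

**Theorem 3.1.** *Let $D=I$, $p\ge C_0k$ and $\rho>0$. There is a matrix $A$ with $m\le Ck\log(ep/k)<p$ rows and $\delta_{2k}\le\delta$ such that, for all $\lambda>0$, all $\Delta\ge0$ and every penalty $f$,*
$$\sup\big\{\operatorname{err}_f(A,x,w):x\in\mathcal X_\Delta,\ \|A^*w\|_\infty\le\lambda/2\big\}\ge c\Big(\frac{\lambda s}{\sqrt k}+\Delta\Big).$$

Thus no change of penalty lowers the order of any term in (2). For Gaussian noise we use the following measure of performance.

**Definition 3.2.** Let $D=I$ and $w\sim\mathcal N(0,\sigma^2I)$. Then $\mathcal E_\Delta(f)$ is the infimum of all $E>0$ such that
$$\mathbb P\big(\operatorname{err}_f(A,x,w)\le E\big)\ge0.99$$
for every $x\in\mathcal X_\Delta$ and every $A$ with $m<p$ and $\delta_{2k}\le\delta$. It is $\infty$ if there is no such $E$.

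**Theorem 3.3.** *Let $p\ge C_0k$ and $\rho\ge1$. Every convex penalty satisfies*
$$\mathcal E_\Delta(f)\ge c\Big(\sigma s\sqrt{\frac{\log(ep/s)}k}+\Delta\Big).$$

**Theorem 3.4.** *Let $0<\varepsilon\le1/4$, $p\ge C_0k$ and $\rho>0$. Every penalty satisfies*
$$\mathcal E_\Delta(f)\ge c\Big(\min\big\{\Psi,\ \sigma\sqrt p\,(k/p)^\varepsilon\big\}+\Delta\Big),\qquad\Psi=\lambda_0\sqrt s+\Big(\frac{\lambda_0s\Delta}{\sqrt k}\Big)^{1/2},$$
*where $c$ and $C_0$ depend on $\delta$ and $\varepsilon$.*

The corresponding upper bounds hold for every tight frame. Part (c) uses the trimmed $\ell_1$ penalty, whose unrelaxed form is studied in [1, 6].

**Theorem 3.5.** *Let $D$ be a tight frame, let $A$ satisfy the $D$-RIP with $\delta_{2k}\le\delta$, and let $x\in\mathcal X_\Delta$.*

*(a) If $\|D^*A^*w\|_\infty\le\lambda/2$ and $f=\lambda\|\cdot\|_1$, then $\operatorname{err}_f(A,x,w)\le C(\lambda s/\sqrt k+\Delta)$.*

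*For $w\sim\mathcal N(0,\sigma^2I)$, each of the following holds with probability at least $1-2(k/(ep))^{5k}>0.99$.*

*(b) If $\rho\ge1$ and $f=18\sigma\sqrt{\log(ep/s)}\,\|\cdot\|_1$, then*
$$\operatorname{err}_f(A,x,w)\le C\big(\sigma s\sqrt{\log(ep/s)/k}+\Delta\big).$$

*(c) If $f=18\lambda_0\tau_k$, then $\operatorname{err}_f(A,x,w)\le C(\Psi+\Delta)$.*

Part (a) is (2) with constants independent of the frame (compare [14, 17]) and is included for completeness. Part (b) matches Theorem 3.3. Part (c) matches Theorem 3.4 whenever $\Psi=O(\sigma\sqrt p\,(k/p)^\varepsilon)$, for example when $\Delta=0$ and $\rho\ge(p/k)^{3\varepsilon}$. In that case convexity costs a factor of order exactly $\sqrt{s/k}$.

The bound in (c) contains $\sqrt\Delta$, whereas (2) is linear in $\Delta$. This difference cannot be avoided.

**Corollary 3.6.** *Let $p\ge C_0k$, $\rho\ge(p/k)^{2/3}$ and $K\ge1$. If a penalty satisfies $\mathcal E_\Delta(f)\le E_0+K\Delta$ for all $\Delta\ge0$, then*
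$$E_0\ge\frac cK\,\sigma\sqrt{\log(ep/k)}\,\Big(\sqrt k+\frac p{\rho\sqrt k}\Big).$$

In this range, the Gaussian bound of [17, Theorem 3.5] is therefore the best bound of its form over all penalties, up to constants and the replacement of $\log p$ by $\log(ep/k)$.

**Remark 1.** The proofs of the lower bounds apply to every estimator that minimizes $\frac12\|Au-b\|_2^2+R(u)$, where $R\ge0$ has a $\rho$-Lipschitz gradient and, for Theorem 3.3, is convex. They thus cover every such smoothing of the $\ell_1$ norm. For $\delta\le0.2$, Lemma 4.4 shows that our matrices also satisfy the null space property of [17] with $\beta=2$ and $\gamma<1/4$.

**Remark 2.** The matrices used for Theorems 3.3 and 3.4 have $p-1$ rows. We claim no Gaussian lower bound for much smaller $m$, or for penalties adapted to $A$. We do not determine the optimal nonconvex error when $\Psi$ exceeds the cap in Theorem 3.4. Part (c) concerns global minimizers and gives no algorithm for finding them.

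## 4. Proofs

Minimizing (1) over $z$ leaves $\frac12\|Au-b\|_2^2+R(u)$, where
$$R(u)=\min_z\Big\{f(z)+\frac\rho2\|z-D^*u\|_2^2\Big\}.$$
The function $R$ is finite and nonnegative. Also $R-\frac\rho2\|\cdot\|_2^2$ is concave, being an infimum of affine functions. Hence $R$ is continuous and
$$R(u+y)+R(u-y)\le2R(u)+\rho\|y\|_2^2.\tag{3}$$
If $f$ is convex, then $R$ is convex with a $\rho$-Lipschitz gradient, so
$$\|\nabla R(u)-\nabla R(u')\|_2^2\le\rho\langle\nabla R(u)-\nabla R(u'),u-u'\rangle.\tag{4}$$
In that case $\operatorname{prox}_R(y)=\arg\min_u\{R(u)+\frac12\|u-y\|_2^2\}$ and $I-\operatorname{prox}_R$ are monotone and 1-Lipschitz [3].

We also use two standard facts about a 1-Lipschitz function of a $\mathcal N(0,\sigma^2I)$ vector [7]. Its variance is at most $\sigma^2$, and it exceeds its mean by $\sigma t$ with probability at most $e^{-t^2/2}$.

### 4.1. Supporting lemmas

Put
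$$N=\lceil p/2\rceil,\qquad L=\frac\delta4\sqrt{N/k},\qquad\text{so that}\quad L^2\ge\frac{\delta^2p}{32k}.$$
We take $C_0$ large enough that $L\ge60$. Call $(v,q)$ an *admissible pair* if $v$ is a $k$-sparse unit vector and $q$ has entries $\pm N^{-1/2}$ on a set $J$ of size $N$ disjoint from the support of $v$, and zeros elsewhere. With $P$ the orthogonal projection onto $\{v,q\}^\perp$, define
$$A_{v,q}u=(\langle v+Lq,u\rangle,\ Pu)\in\mathbb R\oplus\{v,q\}^\perp\cong\mathbb R^{p-1}.$$
This matrix cannot distinguish a step $Hv$ from the much shorter step $(H/L)q$.

**Lemma 4.1.** *Let $D=I$ and $p\ge C_0k$. Then $A_{v,q}$ has $\delta_{2k}\le0.4\delta$, and every penalty satisfies $\mathcal E_\Delta(f)\ge\delta\Delta/4$.*

**Lemma 4.2.** *Let $V:\mathbb R\to[0,\infty)$ and $H>0$. If $V(t+H)-2V(t)+V(t-H)\le\eta$ for all $t$, then $\eta\ge0$.*

The next lemma says that a bounded estimator misses weak spikes. It is a form of the bias–variance trade-off for sparse vectors; compare [11].

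**Lemma 4.3.** *From each of $r$ disjoint blocks of $M$ coordinates, choose one index uniformly and independently. Let $a$ equal $r^{-1/2}$ at the chosen indices and zero elsewhere. Observe $y=\sigma\nu\sqrt r\,a+W$, where $\nu>0$ and $W\sim\mathcal N(0,\sigma^2I)$ is independent of $a$. If $\tilde u$ is a measurable function of $y$ and of independent randomness, and $\|\tilde u\|_2\le B$, then*
$$\mathbb E|\langle a,\tilde u\rangle|\le Be^{\nu^2}/\sqrt M.$$

The last two lemmas serve the upper bounds. They use the polytope method of Cai and Zhang [8] and Maurey's sampling argument, respectively. See [5] for a noise estimate of the same type as the second.

**Lemma 4.4.** *Let $D$ be a tight frame, let $\delta_{2k}\le\delta$, and put $\gamma=\delta/\sqrt{1-\delta^2}<1/3$. For $h\in\mathbb R^n$, $y=D^*h$ and $|T|\le k$,*
$$\|y_T\|_2\le2\|Ah\|_2+\gamma\frac{\|y_{T^c}\|_1}{\sqrt k},\qquad\|h\|_2\le C\Big(\|Ah\|_2+\frac{\tau_{2k}(y)}{\sqrt k}\Big).$$

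**Lemma 4.5.** *Let $X$ have $p$ columns of norm at most $\sqrt2$, and let $w\sim\mathcal N(0,\sigma^2I)$. Let $1\le j\le p$ be an integer and $\lambda\ge18\sigma\sqrt{\log(ep/j)}$. With probability at least $1-(j/(ep))^{5j}$,*
$$\langle w,Xy\rangle\le\frac\lambda2\big(\sqrt j\,\|Xy\|_2+\tau_{2j}(y)\big)\quad\text{for all }y\in\mathbb R^p.$$

### 4.2. Proof of main theorems and corollaries

#### 4.2.1. A proof of Theorem 3.1

*Proof.* Fix an admissible pair in which $v$ has $k$ entries equal to $k^{-1/2}$. Let $y$ be a unit vector with equal entries on a set $S$ of size $\lceil16k/\delta\rceil$, disjoint from the supports of $v$ and $q$, and zeros elsewhere. Let $P'$ be the orthogonal projection onto $\{v,q,y\}^\perp$.

The images under $P'$ of the $2k$-sparse vectors lie in $\binom p{2k}$ subspaces of dimension at most $2k$. By the standard subspace embedding estimate and a union bound [2], some matrix $\Phi$ with at most $Ck\log(ep/k)$ rows preserves all their squared norms within a factor $1\pm\delta/4$. Define
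$$Au=(\langle v+Lq,u\rangle,\ \theta\langle v,u\rangle,\ \Phi P'u),\qquad\theta^2=\min\{\delta/8,\ \rho/L^2\}.$$
For a $2k$-sparse unit vector $u$ we have $\langle y,u\rangle^2\le\delta/8$. So $\|Au\|_2^2$ differs from $\|A_{v,q}u\|_2^2$ by at most $\delta/8+\delta/8+\delta/4$, and Lemma 4.1 gives $\delta_{2k}\le\delta$.

Let $E$ be the supremum in the theorem, and assume that it is finite. The signals $\pm\Delta\sqrt{k/|S|}\,y$ lie in $\mathcal X_\Delta\cap\ker A$, so $E\ge c\Delta$.

Next, the entries of $A^*Av=(1+\theta^2)v+Lq$ are at most $2/\sqrt k$ in magnitude. For $t=\lambda\sqrt k/4$, the pairs $(x,w)=(tv,0)$ and $(0,tAv)$ are therefore both allowed. They give the same data, so $E\ge\lambda\sqrt k/8$.

It remains to obtain the relaxation term. Put $\phi_0=\lambda\sqrt k/2$. For $|\phi|\le\phi_0$ the noise $w=(0,\phi/\theta,0)$ is allowed, since $A^*w=\phi v$. With this noise and the signal $tv$, the objective equals, up to a constant,
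$$F_{t,\phi}(u)=\tfrac12\|A(u-tv)\|_2^2+R(u)-\phi(\langle v,u\rangle-t).$$
Let $V(t)=\min F_{t,0}\ge0$. A minimizer of $F_{t,\phi}$ lies within $E$ of $tv$, so
$$\min F_{t,\pm\phi_0}\ge V(t)-\phi_0E.\tag{5}$$

Let $u$ minimize $F_{t,0}$, and put $\alpha=\langle v,u\rangle-t$, $H=2E$ and $u^\pm=u\pm(H/L)q$. The vector $A(u^\pm-(t\pm H)v)$ agrees with $A(u-tv)$, except that its second entry is $\theta(\alpha\mp H)$ instead of $\theta\alpha$. By (3),
$$F_{t+H,-\phi_0}(u^+)+F_{t-H,\phi_0}(u^-)\le2V(t)+(\theta^2+\rho/L^2)H^2-2\phi_0H.$$
Together with (5), this gives for every $t$
$$V(t+H)-2V(t)+V(t-H)\le8\rho E^2/L^2-2\phi_0E.$$
Lemma 4.2 now yields
$$E\ge\frac{\phi_0L^2}{4\rho}\ge\frac{\delta^2}{256}\cdot\frac{\lambda p}{\rho\sqrt k}.$$
The three lower bounds on $E$ prove the theorem. $\square$

#### 4.2.2. A proof of Theorem 3.3

*Proof.* Let $E$ have the property in Definition 3.2. We say that an instance *succeeds* if its error is at most $E$. Put $\ell=\log(ep/s)$. By Lemma 4.1, it suffices to show that $E\ge c\sigma s\sqrt{\ell/k}$.

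For $k$-sparse unit vectors $v$, define
$$\Lambda_v=\sup_y\langle\nabla R(y),v\rangle,\qquad\Lambda=\sup_v\Lambda_v.$$
We have $\Lambda>0$, since otherwise $R$ is constant and the solution sets are unbounded.

**Step 1. Large signals.** Suppose that, along a sequence $t\to\infty$, the vectors $h_t$ are bounded and $\nabla R(tv+h_t)\to g$. Then
$$\langle g,v\rangle=\Lambda_v.\tag{6}$$
Indeed, dividing $\langle\nabla R(tv+h_t)-\nabla R(y),tv+h_t-y\rangle\ge0$ by $t$ gives $\langle g,v\rangle\ge\langle\nabla R(y),v\rangle$ for every $y$. The reverse inequality follows from the definition of $\Lambda_v$.

For the matrix $A_{v,q}$, realize the noise as $(\langle v,W\rangle,PW)$ with $W\sim\mathcal N(0,\sigma^2I_p)$. A solution $tv+h_t$ for the signal $tv$ satisfies
$$\nabla R(tv+h_t)=\big(\langle v,W\rangle-\langle v+Lq,h_t\rangle\big)(v+Lq)+P(W-h_t).$$
Fix $W$ with $\langle v,W\rangle\le0$ for which this instance succeeds for infinitely many $t\in\mathbb N$. Along a subsequence, $h_t\to h$ with $\|h\|_2\le E$. By (6), the scalar factor above tends to $\Lambda_v$. Hence
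$$\nabla R(tv+h_t)\to\Lambda_v(v+Lq)+P(W-h),\qquad L\langle q,h\rangle\le E-\Lambda_v.\tag{7}$$
To find such $W$ we use Fatou's lemma: if a sequence of events has probabilities bounded away from zero, then some outcome lies in infinitely many of them.

**Step 2. Steep penalties.** For each $t$, with probability at least $0.48$, both $A_{v,q}$ and $A_{v,-q}$ succeed and $\langle v,W\rangle\le0$. For a suitable $W$, we thus obtain limits $h^\pm$ along a common subsequence that satisfy (7) with $\pm q$.

The limiting gradients differ by $2L\Lambda_vq-P(h^+-h^-)$. If $\Lambda_v>0$, then (4) and (7) give
$$4L^2\Lambda_v^2\le2\rho L\Lambda_v\langle q,h^+-h^-\rangle\le4\rho\Lambda_v(E-\Lambda_v).$$
Taking the supremum over $v$, we obtain
$$E\ge(1+L^2/\rho)\Lambda\ge c\Lambda s/k.$$
Put $\mu=\Lambda/\sqrt k$. If $\mu\ge\sigma\sqrt\ell/2$, the proof is complete. Assume from now on that $\mu<\sigma\sqrt\ell/2$.

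**Step 3. A direction in which the penalty is weak.** Let $\zeta=\mathbb P(|W_1|>\mu)$. The Gaussian density gives
$$\zeta\ge ce^{-\mu^2/\sigma^2}\ge c(s/p)^{1/4},\qquad0<1-\zeta\le\mu/\sigma.$$
Thus $\zeta L\ge c(p/k)^{1/4}\ge800$ when $C_0$ is large. Set $H=L\Lambda/(20(1-\zeta))$. Then
$$H\ge L\sigma\sqrt k/20,\qquad\zeta H\ge40\max\{\Lambda,\sigma\}.\tag{8}$$
Fix $v$ with $\Lambda_v\ge\Lambda/2$, fix $J$, and let the signs of $q$ be uniform and independent of each other and of $W$. Define
$$G=I-\operatorname{prox}_R=\nabla R\circ\operatorname{prox}_R,\qquad\xi_t=\langle q,G(tv+W+Hq)\rangle.$$
We claim that
$$\mathbb E|\xi_t|\le(1-\zeta)H+3\Lambda\le L\Lambda/10.\tag{9}$$

Any $k$ entries of a value $g$ of $G$ have $\ell_2$ norm at most $\sqrt k\mu$. Therefore
$$\sum_i(|g_i|-\mu)_+\le k\mu,\qquad\|g_J\|_2^2\le2N\mu^2.$$
Fix $i\in J$ and condition on all other coordinates of $W$ and $q$. After truncation to $[-\mu,\mu]$, the $i$th entry of $G(tv+W+Hq)$ has the form $\varphi(W_i+Hq_i)$, where $\varphi$ is Lipschitz, $0\le\varphi'\le1$ and $\int\varphi'\le2\mu$. The Gaussian density is symmetric and unimodal, so for every real $a$,
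$$\frac{d}{da}\mathbb E\varphi(W_i+a)\le\mathbb P(|W_i|\le\mu)=1-\zeta.$$
Hence $\mathbb E[q_i\varphi(W_i+Hq_i)]\le(1-\zeta)H/N$. Summing over $i$ and restoring the truncated parts gives
$$\mathbb E\xi_t\le(1-\zeta)H+k\mu/\sqrt N\le(1-\zeta)H+\Lambda.$$
The variable $\xi_t^0=\langle q,G(tv+W)\rangle$ has mean zero and second moment at most $2\mu^2$. Monotonicity of $G$ gives $\xi_t\ge\xi_t^0$, so $|\xi_t|\le\xi_t-\xi_t^0+|\xi_t^0|$. This proves the first inequality in (9). The second follows from $L\ge60$.

There are finitely many sign vectors. We may therefore fix one $q$ for which (9) holds, with expectation over $W$ alone, for infinitely many $t\in\mathbb N$. We consider only these $t$.

**Step 4. Flat penalties.** Put $h_t'=\operatorname{prox}_R(tv+W+Hq)-tv$, so that
$$\nabla R(tv+h_t')=G(tv+W+Hq)=W+Hq-h_t'.$$
Since $G$ is bounded, $h_t'$ is bounded in $t$ for each $W$. The variable $\langle q,h_t'\rangle=\langle q,W\rangle+H-\xi_t$ is 1-Lipschitz in $W$, and its mean is at least $\zeta H-3\Lambda\ge\zeta H/2$. By (8), (9) and the inequalities of Chebyshev and Markov,
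$$\mathbb P(\langle q,h_t'\rangle<\zeta H/4)\le0.01,\qquad\mathbb P(\xi_t>L\Lambda/4)\le0.4.$$
With probability at least $0.08$, neither event occurs, $A_{v,q}$ succeeds, and $\langle v,W\rangle\le0$.

Choose $W$ for which this happens infinitely often. Along a subsequence, (7) holds, $h_t'\to h'$, and $\xi_t\to\xi\le L\Lambda/4<L\Lambda_v$. By (6),
$$\nabla R(tv+h_t')\to\Lambda_vv+\xi q+P(W-h').$$
Monotonicity of $\nabla R$ gives
$$0\le(L\Lambda_v-\xi)\langle q,h-h'\rangle-\|P(h-h')\|_2^2.$$
Hence $\langle q,h\rangle\ge\langle q,h'\rangle\ge\zeta H/4$. By (7), (8) and $s\le p$,
$$E\ge\frac{\zeta LH}4\ge\frac{\zeta L^2\sigma\sqrt k}{80}\ge c\,\frac{\sigma s}{\sqrt k}\Big(\frac ps\Big)^{3/4}\ge c\,\sigma s\sqrt{\ell/k}.\qquad\square$$

#### 4.2.3. A proof of Theorem 3.4

In Theorem 3.1 the noise pushed the solution along $v$. Here the push comes from signal entries too weak to be located.

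*Proof.* Let $E$ have the property in Definition 3.2, and define success as before. Lemma 4.1 supplies the term $\Delta$. Put
$$\nu=\sqrt{\varepsilon\log(p/k)},\qquad\mu=\sigma\nu,\qquad Z=\mu\sqrt p\,e^{-\nu^2}/120.$$
For $C_0$ large we have $\nu\ge1$, $\mu\ge c\lambda_0$ and $Z\ge\mu$. Since $Z\ge\sigma\sqrt p\,(k/p)^\varepsilon/120$, we may assume that $E\le Z$.

Let $r\ge1$ be the integer part of $\min\{k-1+\sqrt k\Delta/\mu,\ Z^2/\mu^2\}$, and put $\Lambda=\mu\sqrt r$. Then
$$\tfrac14\min\{\mu^2k+\mu\sqrt k\Delta,\ Z^2\}\le\Lambda^2\le Z^2.$$
It therefore suffices to prove
$$E\ge c\Lambda\sqrt{s/k}.\tag{10}$$

Fix an admissible pair in which $v$ is the first coordinate vector. The set $I_0$ of coordinates outside $\{1\}\cup J$ has at least $p/4$ elements, and $r\le p/120^2$. So $I_0$ contains $r$ disjoint blocks of a common size $M$ with $rM\ge p/8$. Draw $a$ as in Lemma 4.3 and define
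$$x_t=tv+\Lambda a,\qquad A_\theta u=(\langle v+Lq,u\rangle,\ Pu+\theta u_1a).$$
We have $\tau_k(x_t)\le(r-k+1)_+\mu\le\sqrt k\Delta$. For $|\theta|\le\delta/8$, Lemma 4.1 shows that $A_\theta$ has
$$\delta_{2k}\le0.4\delta+2|\theta|\sqrt{1+0.4\delta}+\theta^2\le\delta.$$
Conditionally on $a$, each instance $(A_\theta,x_t)$ thus succeeds with probability at least $0.99$. We use the same noise $w=(w_0,w')$, independent of $a$, in all instances.

**Step 1. The weak entries are missed.** The matrix $A_0$ does not depend on $a$. The reduced objective is continuous in $(u,b)$, so there is a measurable choice $\hat u(b)$ of a solution wherever one exists [13, Theorem 14.37].

Fix $t$ and take $b=A_0x_t+w=(t+w_0,\Lambda a+w')$. Let $\tilde u=\hat u_{I_0}$ if this vector exists and has norm at most $2Z$, and let $\tilde u=0$ otherwise. On success, $\|\hat u_{I_0}\|_2\le E+\Lambda\le2Z$, so $\langle a,\tilde u\rangle=\langle a,\hat u\rangle$. Lemma 4.3 gives
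$$\mathbb E|\langle a,\tilde u\rangle|\le\frac{\mu\sqrt p}{60\sqrt M}\le\frac\Lambda{20},\qquad\text{hence}\qquad\mathbb P(\langle a,\tilde u\rangle>\Lambda/2)\le0.1.\tag{11}$$
In particular $E\ge\Lambda/2$, which proves (10) when $s=k$. Assume from now on that $s=p/\rho$.

**Step 2. A second difference.** Put
$$\theta_0=\frac\delta8\sqrt{k/s},\qquad\omega=\frac\rho{L^2}+\theta_0^2\le\frac{Ck}s,\qquad H=7E.$$
Let $F_{t,\theta}(u)=\frac12\|A_\theta(u-x_t)-w\|_2^2+R(u)$ and $g(u)=\langle a,w'\rangle+\Lambda-\langle a,u\rangle$. Expanding the square gives
$$F_{t,\theta}(u)=F_{t,0}(u)-\theta(u_1-t)g(u)+\tfrac12\theta^2(u_1-t)^2.\tag{12}$$
Since $A_0(v-q/L)=0$, inequality (3) gives, for $d=\pm H$,
$$F_{t+d,0}(u+dq/L)+F_{t-d,0}(u-dq/L)\le2F_{t,0}(u)+\rho H^2/L^2.\tag{13}$$
Define $V(t)=\inf F_{t,0}$ and $S(t)=V(t+H)-2V(t)+V(t-H)$. The variable $V(t)$ is integrable, because $0\le V(t)\le\frac12\|w\|_2^2+R(x_t)$. By (13), we always have $S(t)\le\omega H^2$.

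Suppose that the six instances with $t'\in\{t,t+H\}$ and $\theta\in\{0,\pm\theta_0\}$ all succeed. Choose a solution of each, taking $\hat u$ for $(t,0)$. Let $\Gamma$ be the largest value of $|g|$ at these six points. We claim that
$$S(t)+S(t+H)\le2\omega H^2-\theta_0E\Gamma.\tag{14}$$

Put $\eta=\theta_0E\Gamma+\theta_0^2E^2/2$. By (12), each of the three chosen solutions $u$ at $t'$ satisfies $|F_{t',\theta}(u)-F_{t',0}(u)|\le\eta$ for all three values of $\theta$. Comparing these solutions with one another gives
$$\min F_{t',\theta}\ge V(t')-\eta,\qquad F_{t',0}(u)\le V(t')+2\eta.\tag{15}$$
Now let $u$ be a chosen solution with $|g(u)|=\Gamma$, say at $t'$. Let $t'+d$ be the other point of $\{t,t+H\}$. Choose $\theta=\pm\theta_0$ with $\theta d\,g(u)=-\theta_0H\Gamma$. Adding $dq/L$ to $u$ changes neither $u_1$ nor $g(u)$, so (12) and (15) yield
$$V(t'+d)-\eta\le F_{t'+d,0}(u+dq/L)-\theta_0(H-E)\Gamma+\tfrac12\theta_0^2(H+E)^2.$$
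Add the inequality $V(t'-d)\le F_{t'-d,0}(u-dq/L)$, and apply (13) and (15). This gives
$$S(t')\le\frac{\rho H^2}{L^2}+5\eta-6\theta_0E\Gamma+32\theta_0^2E^2\le\omega H^2-\theta_0E\Gamma.$$
Since $S(t'+d)\le\omega H^2$, the claim (14) follows.

**Step 3. Averaging.** By (11), with probability at least $1-0.06-0.1-0.5>1/3$, all six instances succeed, $\langle a,\hat u\rangle\le\Lambda/2$, and $\langle a,w'\rangle\ge0$. On this event $\Gamma\ge g(\hat u)\ge\Lambda/2$. Hence, for every $t$,
$$\mathbb E[S(t)+S(t+H)]\le98\,\omega E^2-\theta_0E\Lambda/6.$$
The left side is the second difference of the nonnegative function $\mathbb E[V(t)+V(t+H)]$. Lemma 4.2 gives $E\ge\theta_0\Lambda/(588\omega)$, which implies (10). $\square$

#### 4.2.4. A proof of Theorem 3.5

*Proof.* We have $\tau_{2k}(D^*u)\le\tau_k(z)+\sqrt p\,\|z-D^*u\|_2$. By Lemma 4.4, the objective (1) has bounded sublevel sets in all three cases, so solutions exist. Let $(\hat x,\hat z)$ be a minimizer and put $h=\hat x-x$.

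*(a) and (b).* Write $f=\lambda\|\cdot\|_1$ and $y=D^*h$. We first note that
$$\langle w,Ah\rangle\le\tfrac14\|Ah\|_2^2+\tfrac12\lambda^2s+\tfrac\lambda2\|y\|_1.$$
In (a) this follows from Hölder's inequality. In (b) it follows from Lemma 4.5 with $X=AD$ and $j=\lceil s\rceil\le2s$. The failure probability is at most $(k/(ep))^{5k}$, because $j\log(ep/j)$ increases on $[1,p]$.

Coordinatewise minimization shows that $\lambda\|D^*u\|_1-\lambda^2p/(2\rho)\le R(u)\le\lambda\|D^*u\|_1$. Let $T$ index the $k$ largest entries of $D^*x$. Comparing the objective at $\hat x$ and at $x$ gives
$$\tfrac14\|Ah\|_2^2+\tfrac\lambda2\|y_{T^c}\|_1\le\tfrac{3\lambda}2\|y_T\|_1+2\lambda\sqrt k\Delta+\lambda^2s.$$
By Lemma 4.4, $\|y_T\|_1\le2\sqrt k\|Ah\|_2+\gamma\|y_{T^c}\|_1$ with $3\gamma<1$. Absorbing terms, we obtain
$$\|Ah\|_2^2+\lambda\|y_{T^c}\|_1\le C\lambda\sqrt k\,U,\qquad U=\lambda s/\sqrt k+\Delta\ge\lambda\sqrt k.$$
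The second inequality of Lemma 4.4 gives $\|h\|_2\le CU$.

*(c)* Put $\lambda=18\lambda_0$. As in [20], we eliminate $u$ instead of $z$. Define
$$M=A^*A+\rho I,\qquad h_y=\rho M^{-1}Dy,\qquad Q(y)=\|Ah_y\|_2^2+\rho\|y-D^*h_y\|_2^2.$$
Then $Ah_y=Xy$ for $X=(I+AA^*/\rho)^{-1}AD$, whose columns have norm at most $\sqrt2$.

For $z=D^*x+y$, the minimum of (1) over $u$ is attained at $x+h_y+M^{-1}A^*w$. Its value is
$$\tfrac12Q(y)-\langle w,Xy\rangle+f(D^*x+y)$$
plus a term independent of $y$. Compare $y=\hat z-D^*x$ with $y=0$, and apply Lemma 4.5 with $j=k$:
$$\tfrac12Q(y)+\lambda\tau_k(\hat z)\le\tfrac\lambda2\sqrt{kQ(y)}+\tfrac\lambda2\tau_{2k}(y)+\lambda\sqrt k\Delta.$$
Since $\tau_{2k}(y)\le\tau_k(\hat z)+\sqrt k\Delta$, it follows that
$$Q(y)+2\lambda\tau_{2k}(y)\le\lambda^2k+8\lambda\sqrt k\Delta.$$
Also $\tau_{2k}(D^*h_y)\le\tau_{2k}(y)+\sqrt{pQ(y)/\rho}$. Lemma 4.4 therefore gives
$$\|h_y\|_2\le C\big(\sqrt{sQ(y)/k}+\tau_{2k}(y)/\sqrt k\big)\le C(\Psi+\Delta).$$
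Finally, $M^{-1}A^*$ has rank at most $p$ and norm at most $1/(2\sqrt\rho)$. Hence $\|M^{-1}A^*w\|_2\le\frac52\sigma\sqrt{p/\rho}\le\frac52\Psi$, except with probability at most $e^{-8p}\le(k/(ep))^{5k}$. $\square$

#### 4.2.5. A proof of Corollary 3.6

*Proof.* Theorem 3.4 with $\Delta=0$ shows that $E_0>0$. Applying it with $\varepsilon=1/8$ and $\Delta=E_0/K$ gives
$$2E_0\ge c\min\Big\{\Big(\frac{\lambda_0sE_0}{K\sqrt k}\Big)^{1/2},\ \sigma\sqrt k\,(p/k)^{3/8}\Big\}.$$
Since $s\le k(p/k)^{1/3}$, the second entry of the minimum is at least $c\lambda_0s/\sqrt k$. In either case $E_0\ge c\lambda_0s/(K\sqrt k)$, and $2s\ge k+p/\rho$. $\square$

### 4.3. Proof of lemmas

#### 4.3.1. A proof of Lemma 4.1

*Proof.* Let $u$ be a $2k$-sparse unit vector, and put $\alpha=\langle v,u\rangle$ and $\beta=\langle q,u\rangle$. Then $L|\beta|\le\sqrt2\,\delta\|u_J\|_2/4$ and $2|\alpha|\|u_J\|_2\le1$. Thus
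$$\big|\|A_{v,q}u\|_2^2-1\big|=|2L\alpha\beta+(L^2-1)\beta^2|\le\sqrt2\,\delta/4+\delta^2/8\le0.4\delta.$$
The signals $\pm(\delta\Delta/4)(v-q/L)$ lie in $\mathcal X_\Delta\cap\ker A_{v,q}$ and are at distance at least $\delta\Delta/2$. If $E$ has the property in Definition 3.2, then with probability at least $0.98$ one solution is within $E$ of both. Hence $E\ge\delta\Delta/4$. $\square$

#### 4.3.2. A proof of Lemma 4.2

*Proof.* Summing twice gives $0\le V(jH)\le V(0)+j(V(H)-V(0))+\binom j2\eta$. Let $j\to\infty$. $\square$

#### 4.3.3. A proof of Lemma 4.3

*Proof.* Let $\pi_i$ be the posterior probability that $i$ was chosen. Within a block, $\pi_i=l_i/\sum_jl_j$ with $l_j=\exp(\nu y_j/\sigma)$. If $i_*$ is the chosen index of the block, the harmonic–arithmetic mean inequality gives
$$\mathbb E\sum_{i\in\text{block}}\pi_i^2=\mathbb E\pi_{i_*}\le M^{-2}\,\mathbb E\sum_j\frac{l_{i_*}}{l_j}\le\frac{e^{2\nu^2}}M.$$
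By conditioning and the Cauchy–Schwarz inequality,
$$\mathbb E|\langle a,\tilde u\rangle|\le r^{-1/2}\,\mathbb E\sum_i\pi_i|\tilde u_i|\le Br^{-1/2}\big(re^{2\nu^2}/M\big)^{1/2}.\qquad\square$$

#### 4.3.4. A proof of Lemma 4.4

*Proof.* Define $Bz=(ADz,\ z-D^*Dz)$. Then $\|Bz\|_2^2-\|z\|_2^2=\|ADz\|_2^2-\|Dz\|_2^2$. So $B$ has the ordinary RIP of order $2k$ with constant $\delta$, and $By=(Ah,0)$.

Put $\alpha=\|y_{T^c}\|_1/k$, $S=T\cup\{i:|y_i|>\alpha\}$ and $j=|S\setminus T|<k$. Then $\|y_{S^c}\|_\infty\le\alpha$ and $\|y_{S^c}\|_1\le(k-j)\alpha$. By [8, Lemma 1.1], $y_{S^c}$ is a convex combination of $(k-j)$-sparse vectors $u_i$ supported in $S^c$ with $\|u_i\|_\infty\le\alpha$.

Write $\|By_S\|_2^2=(1+t)\|y_S\|_2^2$ with $|t|\le\delta$. The principal submatrix of $B^*B-I$ on $S\cup\operatorname{supp}u_i$ has norm at most $\delta$. Bessel's inequality therefore gives
$$|\langle By_S,Bu_i\rangle|\le\sqrt{\delta^2-t^2}\,\|y_S\|_2\sqrt k\,\alpha.$$
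Expanding $\|By_S\|_2^2=\langle By_S,By-By_{S^c}\rangle$, we find
$$\|y_S\|_2\le\frac{\|Ah\|_2}{\sqrt{1+t}}+\frac{\sqrt{\delta^2-t^2}}{1+t}\sqrt k\,\alpha.$$
The last fraction is largest at $t=-\delta^2$, where it equals $\gamma$. This proves the first inequality.

Now let $T$ index the $k$ largest entries of $y$. Then $\|y_{T^c}\|_1\le\sqrt k\|y_T\|_2+\tau_{2k}(y)$, so
$$(1-\gamma)\|y_T\|_2\le2\|Ah\|_2+\gamma\tau_{2k}(y)/\sqrt k.$$
The second inequality follows from
$$\|h\|_2=\|y\|_2\le\|y_T\|_2+\|y\|_1/\sqrt k\le3\|y_T\|_2+\tau_{2k}(y)/\sqrt k.\qquad\square$$

#### 4.3.5. A proof of Lemma 4.5

*Proof.* Put $\ell=\log(ep/j)$. There are at most $e^{3j\ell}$ unions of three $j$-element sets of columns. The projection of $w$ onto the span of one such union has norm at most $\sigma(\sqrt{3j}+4\sqrt{j\ell})\le6\sigma\sqrt{j\ell}$, except with probability $e^{-8j\ell}$. So with probability at least $1-e^{-5j\ell}$,
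$$\langle w,Xz\rangle\le6\sigma\sqrt{j\ell}\,\|Xz\|_2\quad\text{for all }3j\text{-sparse }z.$$
Given $y$, keep its $2j$ largest entries. Replace the remainder by the average of $j$ independent 1-sparse vectors, each having the entry $\operatorname{sign}(y_i)\tau_{2j}(y)$ at a remaining index $i$ drawn with probability $|y_i|/\tau_{2j}(y)$. If $\tau_{2j}(y)=0$, no replacement is needed.

The resulting vector $z$ is $3j$-sparse, with $\mathbb Ez=y$ and $\mathbb E\|Xz-Xy\|_2^2\le2\tau_{2j}(y)^2/j$. Averaging over $z$ gives
$$\langle w,Xy\rangle\le6\sigma\sqrt\ell\,\big(\sqrt j\,\|Xy\|_2+\sqrt2\,\tau_{2j}(y)\big),$$
and $6\sqrt2<9$. $\square$
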